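# EVERYWHERE FAILURE OF THE FUZZY SUM RULE FOR A FUNCTION AND ITS NEGATIVE IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every infinite dimensional Banach space we construct a continuous function $f$ such that $\|x_1^*+x_2^*\|\ge 1$ for all subgradients $x_1^*$ of $f$ and $x_2^*$ of $-f$, wherever they are taken. Moreover, $\|x_1^*+x_2^*\|$ tends to infinity as the two base points approach any given point. The dual norm may be replaced by the supremum over any prescribed bounded set that is not relatively compact. It follows that, in a space with a Gâteaux smooth norm, the error in the fuzzy sum rule for lower semicontinuous functions can always be made small on a given bounded set exactly when that set is relatively compact. We also obtain, in every infinite dimensional Banach space, a Lipschitz Hamiltonian $H$ and one continuous function that is a viscosity solution of $H(Du)=\gamma$ for all $\gamma\in[0,1]$.

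---

Throughout, $X$ is a real Banach space, $B_X$ is its closed unit ball and $X^*$ is its dual. The letter $\beta$ refers to either Gâteaux or Fréchet smoothness. For a lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ that is finite at $x$, the subdifferential $D_\beta f(x)$ consists of the derivatives $\nabla g(x)$ of those locally Lipschitz $\beta$-smooth functions $g$ for which $f-g$ has a local minimum at $x$. Each nonempty bounded set $K\subset X$ defines a seminorm on $X^*$,
$$|x^*|_K=\sup\{|\langle x^*,h\rangle|:h\in K\}.$$

Suppose that $f_1,\dots,f_N$ are lower semicontinuous and that their sum has a finite local minimum at $\bar x$. The *fuzzy sum rule on $K$* asserts that for every $\varepsilon>0$ there are $x_n\in X$ and $x_n^*\in D_\beta f_n(x_n)$ with
$$\|x_n-\bar x\|<\varepsilon,\qquad |f_n(x_n)-f_n(\bar x)|<\varepsilon,\qquad |x_1^*+\dots+x_N^*|_K<\varepsilon .$$
The choice $K=B_X$ gives the strong rule, and finite sets $K$ give the weak rule.

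In a space with a $\beta$-smooth norm the weak rule needs no further hypothesis [I1], [BZ]. There the strong rule holds if the dimension is finite [I2], and if all summands but one are locally Lipschitz [I3] or uniformly continuous [DH]. More general sufficient conditions, all forms of uniform lower semicontinuity, appear in [BI], [BZ], [L] and [FKM]. Some condition is needed, by the following theorem of Vanderwerff and Zhu [VZ], who state it for a slightly larger subdifferential. Deville and Ivanov [DI] found another lower semicontinuous example independently.

**Theorem 0.** *If $X$ is infinite dimensional and $0<c,d<\infty$, then there exist lower semicontinuous functions $f_1,f_2$, bounded below, whose sum is minimal at $0$, and such that $\|x_1^*+x_2^*\|\ge c$ for all $x_n\in dB_X$ and $x_n^*\in D_\beta f_n(x_n)$.*

The functions in [VZ] take the value $+\infty$, and their domains meet only at the origin. The example therefore concerns one exceptional point, and it bounds the error from below by a constant in the norm topology. Three questions remain. Must the rule hold at *some* point in the simplest case, where $f_2=-f_1$? Can the error at least be kept bounded? Does the rule hold on sets $K$ lying between the finite sets and the ball?

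Theorem 1 answers the first two questions negatively with a single function, and Theorem 2 settles the third in smooth spaces. The first question is tied to the single-valuedness problem for Hamilton–Jacobi operators. Tran and Yu [TY] recently found a continuous function on a ball of $\mathbb R^4$ whose sets of subgradients and of supergradients have disjoint closures. In finite dimensions the strong rule forces the distance between these two sets to be zero. For our function the distance is positive.

We work with a subdifferential that only looks along rays.

**Definition.** For $f:X\to\mathbb R$, let $\partial f(x)$ be the set of all $x^*\in X^*$ such that
$$\langle x^*,h\rangle\le \liminf_{\tau\downarrow0}\frac{f(x+\tau h)-f(x)}{\tau}\qquad\text{for every }h\in X.$$

This set contains $D_\beta f(x)$, the proximal, Fréchet and Dini–Hadamard subdifferentials, and the subdifferential used in [VZ].

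**Theorem 1.** *Let $K$ be a bounded subset of a Banach space $X$ that is not relatively compact, for instance $K=B_X$ with $X$ infinite dimensional. Let $c>0$ and $0<d\le\infty$. Then there is a continuous function $f:X\to\mathbb R$ such that, with $f_1=f$ and $f_2=-f$, the following hold.*

*(a) If $\|x_n\|\le d$, $x_n^*\in\partial f_n(x_n)$ and $\lambda_n\ge0$ for $n=1,2$, then*
$$|\lambda_1x_1^*+\lambda_2x_2^*|_K\ge c(\lambda_1+\lambda_2).$$

*(b) For every $\bar x\in X$ and $M>0$ there is $\delta>0$ such that $|x_1^*+x_2^*|_K\ge M$ whenever $\|x_n-\bar x\|<\delta$ and $x_n^*\in\partial f_n(x_n)$ for $n=1,2$. This remains true if $f_1,f_2$ are replaced by $f_1+g_1,f_2+g_2$, where $g_1,g_2$ are any locally Lipschitz functions.*

*(c) If $d<\infty$, then $f$ is bounded. If $d=\infty$, then $|f(x)|\le C(1+\|x\|)$ for some constant $C$.*

*Proof.* We carry out the construction on spaces $c_0(I)$ with $I$ countable, and transfer it to $X$ at the end. Finite products and countable $c_0$-sums of such spaces are again of this form. We write $e_i$ for the unit vectors and $\|v\|_1=\sum_i|v_i|$. We say that $v$ *lifts* a function $\varphi$ at $z$ if
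$$\varphi(z+\tau v)=\varphi(z)+\tau\qquad\text{for all sufficiently small }\tau\ge0.$$

As in [VZ], two subgradients will be tested in one common direction. The main task, done in Step 2, is to find continuous functions decreasing to zero such that any finite number of them can be lifted at any two points by one vector of controlled length.

*Step 1.* Let $Z=c_0(\mathbb N;\mathbb R^2)$ and put
$$\psi(a,b)=\max\{a,\,b,\,-a-b\},\qquad N_j(z)=\max_{m\ge j}\psi(z_m)\quad(z\in Z,\ j\ge1).$$
The last maximum is attained, since $0\le\psi(z_m)\to0$. The functions $N_j$ are $2$-Lipschitz, vanish at $0$, and decrease pointwise to $0$. We claim:

> **(1)** For all $z,z'\in Z$ and $j,j'\ge1$ there is a finitely supported $u$ with $\|u\|_1\le6$ that lifts $N_j$ at $z$ and $N_{j'}$ at $z'$.

Consider the vectors $(1,1)$, $(1,-2)$ and $(-2,1)$. On each of them, two of the three linear forms defining $\psi$ equal $1$ and the third equals $-2$. Every pair of forms occurs in this way.

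Choose $m\ge j$ and one of the forms $\ell$ with $N_j(z)=\ell(z_m)$. Choose $m',\ell'$ in the same way for $N_{j'}(z')$. Whether or not $m=m'$, we can select $u_m$ and $u_{m'}$ among the three vectors so that $\ell(u_m)=\ell'(u_{m'})=1$. Let the other entries of $u$ be zero. In the direction $u$, no form at any entry grows at a rate above $1$, and the two chosen ones grow at rate exactly $1$. This proves (1).

*Step 2.* Let $E$ be the $c_0$-sum of countably many copies of $Z$, with elements $z=(z^0,z^1,\dots)$. Let $(a_n)_{n\ge1}$ enumerate the positive rationals. For $j\ge1$ put
$$J_j=\Big[\frac1{2j+1},\frac1{2j}\Big],$$
and let $\chi_j:\mathbb R\to[0,1]$ be the continuous function that is $0$ to the left of $J_j$, affine on $J_j$, and $1$ to the right of $J_j$. The interval $J_{j+1}$ lies strictly to the left of $J_j$, so $\chi_j\le\chi_{j+1}$. Define
$$s(z)=N_1(z^0),\qquad \xi_{n,j}(z)=s(z)-a_n-2^nN_j(z^n)\quad(n,j\ge1),$$
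$$w_0=s,\qquad w_j=s-\max_{1\le n\le j}a_n\,\chi_j(\xi_{n,j})\quad(j\ge1).$$

The functions $w_j$ are continuous. They decrease with $j$, because $\xi_{n,j}\le\xi_{n,j+1}$ and $\chi_j\le\chi_{j+1}$, and each $\chi_j$ is nondecreasing. They are nonnegative, because $\chi_j(\xi_{n,j}(z))>0$ implies $a_n<s(z)$.

If $a_n<s(z)$, then $\xi_{n,j}(z)\to s(z)-a_n>0$ as $j\to\infty$. For large $j$ we then have $\chi_j(\xi_{n,j}(z))=1$ and $w_j(z)\le s(z)-a_n$. If $s(z)=0$, then every $w_j(z)$ is zero. Hence $w_j\downarrow0$ pointwise. We claim:

> **(2)** For all $z,z'\in E$ and $k\ge1$ there is a finitely supported $v$ with $\|v\|_1\le12$ that lifts each of $w_0,\dots,w_k$ at both $z$ and $z'$.

The key observation is that, for fixed $n$ and $z$, *at most one index $j$ satisfies $\xi_{n,j}(z)\in J_j$*. Indeed, the numbers $\xi_{n,j}(z)$ are nondecreasing in $j$, while the intervals $J_j$ move strictly to the left. Call this index $j_n(z)$, and put $j_n(z)=1$ if there is none.

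By (1), choose $u^0$ lifting $N_1$ at $z^0$ and at $z'^0$. For $1\le n\le k$, choose $u^n$ lifting $N_{j_n(z)}$ at $z^n$ and $N_{j_n(z')}$ at $z'^n$. Put
$$v=(u^0,\,2^{-1}u^1,\,\dots,\,2^{-k}u^k,\,0,0,\dots).$$
Then $\|v\|_1\le12$, and $v$ lifts $s$ at $z$.

Let $1\le n\le j\le k$. If $j\ne j_n(z)$, then $\xi_{n,j}(z)\notin J_j$, so $\chi_j(\xi_{n,j})$ is constant near $z$. If $j=j_n(z)$, then for small $\tau\ge0$
$$\xi_{n,j}(z+\tau v)=\xi_{n,j}(z)+\tau-2^n2^{-n}\tau=\xi_{n,j}(z).$$
In both cases the $n$th term of the maximum defining $w_j$ is unchanged for small $\tau\ge0$. Thus $v$ lifts $w_j$ at $z$. The same argument applies at $z'$, and (2) follows.

*Step 3.* For part (b) we need a bounded sequence that can be raised, near any given point, by arbitrarily short vectors. We obtain it as a smoothed minimum of rescaled copies of $(w_j)$.

Let $\rho(r)=(\max\{r-1,0\})^2$. For $j\ge0$ and real numbers $b_1,\dots,b_j$, and with $b_0=0$, consider the equation
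$$\sum_{n=0}^j\rho\big(2^n(w-b_n)\big)=1. \tag{3}$$
Its left side is $C^1$ in all variables. As a function of $w$ it is nondecreasing, ranges from $0$ to $\infty$, and has positive derivative wherever it is positive. So (3) has a unique solution $w=\Psi_j(b_1,\dots,b_j)$. By the implicit function theorem, $\Psi_j$ is $C^1$ and
$$\frac{\partial\Psi_j}{\partial b_n}=\frac{\pi_n}{\pi_0+\dots+\pi_j},\qquad\text{where }\ \pi_n=2^n\rho'\big(2^n(w-b_n)\big)\ge0.$$

Let $\tilde E$ be the $c_0$-sum of countably many copies of $E$, with elements $y=(y^1,y^2,\dots)$. Let $W_j(y)$ be the solution of (3) for
$$b_n=2^nw_j(y^n),\qquad 1\le n\le j.$$
Each $W_j$ is continuous and positive, and $W_0=2$. Passing from $j$ to $j+1$ does not increase any $b_n$ and adds a nonnegative term to (3), so $W_{j+1}\le W_j$. Every term in (3) is at most $1$, which gives
$$W_j(y)\le2^{1-n}+2^nw_j(y^n)\qquad(1\le n\le j).$$
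Letting first $j$ and then $n$ tend to infinity shows that $W_j\downarrow0$ pointwise.

Fix $m\ge1$. Define continuous functions $\mu_j:\tilde E\to[0,1]$ by
$$\mu_j=\frac{\sum_{m<n\le j}\pi_n}{\pi_0+\dots+\pi_j},$$
evaluated at the above $b_n$ and at $w=W_j(y)$. If $W_j(y)\le2^{-m}$, then $2^n(w-b_n)\le1$, and hence $\pi_n=0$, for all $n\le\min\{m,j\}$. Therefore
$$\mu_j(y)=1\quad\text{whenever }W_j(y)\le2^{-m}. \tag{4}$$
We also have:

> **(5)** For all $y,y'\in\tilde E$ and $k\ge1$ there is a finitely supported $v$ with $\|v\|_1\le12\cdot2^{-m}$ such that, for $0\le j\le k$, the one-sided derivative of $W_j$ in the direction $v$ is $\mu_j(y)$ at $y$ and $\mu_j(y')$ at $y'$.

To see this, for $m<n\le k$ let $v^n$ be $2^{-n}$ times the vector that (2) gives for $y^n$, $y'^n$ and $k$. Let the other entries of $v$ be zero. In this direction, at either point, $b_n$ is constant for $n\le m$ and grows at rate $1$ for $m<n\le j$. The chain rule gives (5).

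*Step 4.* We now insert triangular waves, as in Takagi's nowhere differentiable function. Put $\theta(r)=\operatorname{dist}(r,4\mathbb Z)-1\in[-1,1]$. For $t\in c_0$ put $\theta_0(t)=0$ and $\theta_j(t)=\theta(4^jt_j)$ for $j\ge1$. Let $(U_j)$ be either $(w_j)$ or $(W_j)$, and define
$$G(z,t)=\sum_{j=1}^\infty\theta_j(t)\big(U_{j-1}(z)-U_j(z)+2^{-j}\big).$$

The remainder after $k$ terms has absolute value at most $U_k(z)+2^{-k}$. This bound is continuous in $z$ and tends to $0$ pointwise. Near any given point, $G$ is therefore uniformly as close as we wish to a continuous partial sum. So $G$ is continuous, and $|G|\le U_0+1$.

Let $p$ be a linear functional on the finitely supported vectors, and put $\|p\|_\infty=\sup_i|p(e_i)|$. For $L\ge0$, call $p$ an *$L$-subgradient* of a function $\varphi$ at $\zeta$ if $\|p\|_\infty<\infty$ and
$$p(v)\le\liminf_{\tau\downarrow0}\frac{\varphi(\zeta+\tau v)-\varphi(\zeta)}{\tau}+L\|v\|_1$$
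for all finitely supported $v$.

Let $p$ be an $L$-subgradient of $G$ at $(z,t)$, and let $q$ be an $L$-subgradient of $-G$ at $(z',t')$. If $\theta_j(t)>-1$, then moving $t_j$ in a suitable direction lowers $\theta_j$ at rate $4^j$. It lowers $G$ at rate at least $4^j2^{-j}$, so $\|p\|_\infty+L\ge2^j$. Similarly, $\theta_j(t')<1$ implies $\|q\|_\infty+L\ge2^j$. Hence, for every sufficiently large $k$,
$$\theta_j(t)=-1\quad\text{and}\quad\theta_j(t')=1\qquad\text{for all }j>k.$$
For such $k$, and for $r=t$ or $r=t'$, summation by parts gives
$$G(\cdot,r)=\text{const}+\sum_{j=0}^k\big(\theta_{j+1}(r)-\theta_j(r)\big)U_j. \tag{6}$$
The coefficients in (6) add up to $-1$ if $r=t$, and to $1$ if $r=t'$.

First take $U_j=w_j$, and denote the resulting function on $E\times c_0$ by $F$. Then $|F|\le2\|\cdot\|_\infty+1$. Let $L=0$ and take $v$ from (2), with zero $t$-component. By (6), $p(v)\le-1$ and $q(v)\le-1$. Consequently
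$$\|\lambda_1p+\lambda_2q\|_\infty\ge\frac{\lambda_1+\lambda_2}{12}\qquad(\lambda_1,\lambda_2\ge0). \tag{7}$$

Next take $U_j=W_j$, and denote the resulting function on $\tilde E\times c_0$ by $\tilde F$. Then $|\tilde F|\le3$. Fix a point $(\bar y,\bar t)$ and $m\ge1$, and choose $l$ with $W_l(\bar y)<2^{-m}$. The function
$$\Gamma(y,t)=\sum_{j=0}^{l-1}\big(\theta_{j+1}(t)-\theta_j(t)\big)\big(1-\mu_j(y)\big)$$
is continuous. So $(\bar y,\bar t)$ has a neighborhood $V$ on which $W_l<2^{-m}$ and the oscillation of $\Gamma$ is at most $1$. By (4), $\mu_j=1$ on $V$ for all $j\ge l$.

Suppose that $p$ and $q$ are taken at points $(y,t)$ and $(y',t')$ of $V$. Choose $k\ge l$ for which (6) holds, and take $v$ from (5), again with zero $t$-component. Then
$$p(v)\le-1-\Gamma(y,t)+L\|v\|_1,\qquad q(v)\le-1+\Gamma(y',t')+L\|v\|_1.$$
Adding these gives $1\le(\|p+q\|_\infty+2L)\|v\|_1$. Hence
$$\|p+q\|_\infty\ge\frac{2^m}{12}-2L. \tag{8}$$

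*Step 5.* It remains to pass to $X$. Since $K$ is not relatively compact, it contains a sequence $(\kappa_n)$ whose terms are at mutual distances bounded away from zero. The set
$$S=\{\tfrac12(\kappa_m-\kappa_n):m\ne n\}$$
is bounded, and $0$ is not in its norm closure. However, $0$ is in its weak closure, since any finite set of functionals takes nearly equal values at some two of the $\kappa_n$. By the Kadec–Pełczyński theorem, every set with these properties contains a basic sequence [AK, Theorem 1.5.6].

Label such a sequence as $(h_i)_{i\in I}$, where $I$ is the countably infinite set for which
$$c_0(I)=(E\times c_0)\times(\tilde E\times c_0).$$
Note that $|\langle x^*,h_i\rangle|\le|x^*|_K$ for all $x^*$ and $i$. Let $Y$ be the closed linear span of the $h_i$. Since $\inf_i\|h_i\|>0$, the map $T:Y\to c_0(I)$ sending a vector to its coefficients is a bounded linear operator.

Let $Q:X\to X/Y$ be the quotient map. By the Bartle–Graves theorem, in the form of [M, Proposition 7.2], $Q$ has a continuous right inverse $\sigma$ with $\|\sigma(\xi)\|\le2\|\xi\|$. Put
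$$P(x)=T\big(x-\sigma(Qx)\big).$$
Then $P:X\to c_0(I)$ is continuous, $\|P(x)\|_\infty\le3\|T\|\|x\|$, and
$$P\Big(x+\sum_iv_ih_i\Big)=P(x)+v\qquad\text{for all finitely supported }v. \tag{9}$$

Write $P=(P_1,P_2)$ according to the two factors above. If $d<\infty$, fix a finite $A>\sup_{dB_X}|F\circ P_1|$. If $d=\infty$, put $A=\infty$. Define
$$f=12c\,\Big(\max\big\{-A,\min\{F\circ P_1,A\}\big\}+\tilde F\circ P_2\Big).$$
This function is continuous and satisfies (c). Given $x_1^*,x_2^*\in X^*$, put
$$p_n(v)=\frac1{12c}\Big\langle x_n^*,\sum_iv_ih_i\Big\rangle .$$
For all scalars $\lambda_1,\lambda_2$ we then have
$$12c\,\|\lambda_1p_1+\lambda_2p_2\|_\infty\le|\lambda_1x_1^*+\lambda_2x_2^*|_K<\infty. \tag{10}$$

In the situation of (a), the truncation has no effect near $x_1$ and $x_2$. By (9), the restrictions of $p_1$ and $p_2$ to the first factor are $0$-subgradients of $F$ at $P_1(x_1)$ and of $-F$ at $P_1(x_2)$. So (7) and (10) give (a).

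For (b), let $g_1,g_2$ be $\Lambda$-Lipschitz on an open ball about $\bar x$, and put $L=\Lambda\sup_i\|h_i\|/(12c)$. Suppose that $x_n$ lies in this ball and $x_n^*\in\partial(f_n+g_n)(x_n)$. By (9), the restrictions of $p_1$ and $p_2$ to the second factor are $L$-subgradients of $\tilde F$ at $P_2(x_1)$ and of $-\tilde F$ at $P_2(x_2)$.

Choose $m$ with $c2^m-24cL\ge M$. Then choose $\delta$ so small that the $\delta$-ball about $\bar x$ lies in the ball above and is mapped by $P_2$ into the neighborhood $V$ of $P_2(\bar x)$ from Step 4. Now (8) and (10) give (b). $\square$

Suppose that $X$ has a $\beta$-smooth norm. We shall use the Borwein–Preiss principle [BP] in the following form. If $\Phi$ is proper, lower semicontinuous and bounded below on such a space, and $\varepsilon>0$, then there are a point $x$ and a continuous convex $\beta$-smooth function $\Delta$ such that
$$\Phi(x)<\inf\Phi+\varepsilon,\qquad\|\nabla\Delta(x)\|\le\varepsilon,\qquad \Phi+\Delta\text{ is minimal at }x.$$

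In particular, $D_\beta f$ and $D_\beta(-f)$ are nonempty on dense sets, so Theorem 1 is not vacuous. In these spaces it is also sharp in three respects. First, by [DH], a function satisfying (b) cannot be uniformly continuous on any ball. Second, for $d=\infty$ the growth in (c) cannot be reduced to $o(\|x\|)$. Otherwise the principle, applied to $\pm f+\varepsilon(1+\|\cdot\|^2)^{1/2}$, would give subgradients of $f$ and of $-f$ of norm at most $2\varepsilon$. Third, the hypothesis on $K$ is exact.

**Theorem 2.** *Let $X$ have an equivalent $\beta$-smooth norm, and let $K\subset X$ be nonempty and bounded. The following are equivalent.*

*(i) $K$ is relatively compact.*

*(ii) The fuzzy sum rule on $K$ holds for every finite family of lower semicontinuous functions, at every point where their sum has a finite local minimum.*

*(iii) For every bounded continuous $f:X\to\mathbb R$ there are a point $\bar x$ and a number $M$ such that every neighborhood of $\bar x$ contains points $x_1,x_2$ admitting $x_1^*\in\partial f(x_1)$ and $x_2^*\in\partial(-f)(x_2)$ with $|x_1^*+x_2^*|_K\le M$.*

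*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 1(b) with $d=1$. The remaining implication is a variant of the known decoupling argument for a summand with compact sublevel sets (see [L, Section 7]). We include it for completeness.

Assume (i), use the smooth norm, and let $\bar x=0$. Choose $r>0$ such that, on $rB_X$, each $f_n$ is bounded below and $\sum f_n\ge\alpha:=\sum f_n(0)$. Let $g$ be $\varepsilon/2$ times the Minkowski functional of the closed convex hull of $K\cup(-K)$, with values in $[0,\infty]$. Then $g$ is sublinear, has compact sublevel sets, vanishes only at $0$, and is at most $\varepsilon/2$ on $\pm K$.

On $X^{N+1}$, with the $\ell_2$-sum norm, define
$$\Phi_i(x_0,\dots,x_N)=g(x_0)+\sum_{n=1}^Nf_n(x_n)+i\sum_{n=1}^N\|x_n-x_0\|^2$$
if $x_1,\dots,x_N\in rB_X$, and $\Phi_i=+\infty$ otherwise. The principle with tolerance $1/i$ gives a point $(x_0^i,\dots,x_N^i)$ and a perturbation $\Delta_i$. At this point $\Phi_i<\alpha+1/i$.

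It follows that $g(x_0^i)$ is bounded and $x_n^i-x_0^i\to0$. Along a subsequence, all the $x_n^i$ therefore converge to one point $u\in rB_X$. Lower semicontinuity gives $g(u)+\sum f_n(u)\le\alpha$, so $g(u)=0$ and $u=0$. Since $\liminf_if_n(x_n^i)\ge f_n(0)$ for each $n$, and $\limsup_i\sum_nf_n(x_n^i)\le\alpha$, we also have $f_n(x_n^i)\to f_n(0)$.

Fix a large $i$ in the subsequence. For $0\le n\le N$, let $-x_n^*$ be the partial derivative with respect to $x_n$ of
$$i\sum_{m=1}^N\|x_m-x_0\|^2+\Delta_i$$
at the chosen point. For $n\ge1$ the point $x_n^i$ is interior to $rB_X$, so minimality gives $x_n^*\in D_\beta f_n(x_n^i)$. Minimality in $x_0$ and the sublinearity of $g$ give $\langle x_0^*,h\rangle\le g(h)$ for all $h$, whence $|x_0^*|_K\le\varepsilon/2$.

The quadratic penalty is unchanged when all variables are translated by the same vector. Hence $\|x_0^*+\dots+x_N^*\|\le(N+1)/i$, and $|x_1^*+\dots+x_N^*|_K<\varepsilon$ for large $i$. $\square$

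We turn to some consequences of Theorem 1. From now on $X$ is infinite dimensional and $K=B_X$.

First take $d=1$, so that $f$ is bounded. By (b), every locally Lipschitz function $g$ has a decomposition $g=(g+f)+(-f)$ into continuous functions for which sums of subgradients tend to infinity in norm near every point. Also, for each $\varepsilon>0$, the function $g+\varepsilon f$ and its negative satisfy (b). Locally Lipschitz functions are uniformly dense in the continuous functions on $X$, by a partition of unity. Hence every continuous function is a uniform limit of continuous functions with property (b).

Now take $d=\infty$ and $c=1$. Vanderwerff and Zhu deduced from Theorem 0 that the weak-star neighborhood in the fuzzy multiplier rule of [BTZ] cannot be replaced by a norm neighborhood. Theorem 1 gives a stronger obstruction. Any prescribed point $\bar x$ is a global solution of the problem
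$$\text{minimize } f(x)\quad\text{subject to}\quad f(\bar x)-f(x)\le0,$$
which has continuous data and one constraint. By (a), every convex combination of a subgradient of the objective and a subgradient of the constraint has norm at least $1$. Thus even a Fritz John condition with small norm error fails, however far from $\bar x$ the subgradients are taken.

The same function applies to the Clarke–Ledyaev mean value inequality [CL]. In the form given in [Z] for $\beta$-smooth spaces, it concerns a closed bounded convex set $Y$, a point $x$, and a lower semicontinuous $\Phi$ that is bounded below on a uniform neighborhood of the convex hull of $Y\cup\{x\}$. From the hypothesis
$$\lim_{\eta\downarrow0}\ \inf\{\Phi(y):\operatorname{dist}(y,Y)\le\eta\}-\Phi(x)>r$$
it produces a subgradient $z^*$ of $\Phi$ with $\langle z^*,y-x\rangle>r$ for all $y\in Y$. It is shown in [VZ] that the limit cannot be replaced by $\inf_Y\Phi$.

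Following their argument, take $\Phi(x_1,x_2)=f(x_1)-f(x_2)$ on $X\times X$, with $Y=\{(h,h):h\in B_X\}$, $x=0$ and $r=-1$. The conclusion would give $z^*=(x_1^*,x_2^*)$ with $\|x_1^*+x_2^*\|\le1$, contrary to (a). So the replacement fails even when $\Phi$ is continuous and vanishes on the linear span of $Y$, and $z^*$ may be taken anywhere in the space.

Our last application concerns the equation $H(Du)=\gamma$. Call a continuous function $u$ a *viscosity solution* on $X$ if, for every $x$,
$$H(x^*)\ge\gamma\ \text{ for all }x^*\in\partial u(x),\qquad H(-x^*)\le\gamma\ \text{ for all }x^*\in\partial(-u)(x).$$
This implies the usual definitions by Gâteaux or Fréchet test functions. In finite dimensions, $u$ determines $\gamma$ whenever $H$ is uniformly continuous; see [E], [F] and the discussion in [TY]. Tran and Yu [TY] showed that smoothness and boundedness of $H$ do not suffice in $\mathbb R^4$. In infinite dimensions, Lipschitz continuity does not suffice.

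**Theorem 3.** *For every infinite dimensional Banach space $X$ there are a $1$-Lipschitz function $H:X^*\to[0,1]$ and a continuous function $u:X\to\mathbb R$ of at most linear growth such that $u$ is a viscosity solution of $H(Du)=\gamma$ on $X$ for every $\gamma\in[0,1]$.*

*Proof.* Let $u$ be the function of Theorem 1 for $K=B_X$, $c=1$ and $d=\infty$. As in [TY], we choose $H$ to separate the subgradients from the supergradients. Put
$$\Sigma=\{-x^*:x^*\in\partial(-u)(x),\ x\in X\},\qquad H=\min\{1,\operatorname{dist}(\cdot,\Sigma)\},$$
with $H=1$ if $\Sigma$ is empty. Then $H$ is $1$-Lipschitz and vanishes on $\Sigma$. By (a), it equals $1$ at every subgradient of $u$. $\square$

In particular, the functions $v(x,t)=u(x)-\gamma t$, for $0\le\gamma\le1$, are distinct continuous viscosity solutions of $v_t+H(D_xv)=0$ on $X\times(0,\infty)$ with the same initial value.
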